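# On the Probabilistic Widths of Ridge Approximation in $L_q$ for a Class Equipped with a Uniform Measure

Claude

*Autonomous unpublished manuscript*

Maiorov, Meir, and Ratsaby put a uniform measure on a Besov-type class $\mathcal B^r$ over the ball $B^d$, $d\ge2$. They showed that for most functions in the class the $L_2$ error of approximation by $n$ ridge functions has the worst-case order $n^{-r/(d-1)}$. We determine how far this extends to other norms. For $1\le q\le\infty$, $r>\max(0,\frac12-\frac2q)$, and $\exp(-n^{d/(d-1)})\le\delta\le\frac12$, we find the order of the probabilistic $(n,\delta)$-width in $L_q$ in both $n$ and $\delta$, for free and for prescribed directions. The typical error has order $n^{-r/(d-1)}$ exactly when $q<4$. In the uniform norm the width has order $n^{-(r-1/2)/(d-1)}\sqrt{1+n^{-1}\log(1/\delta)}$ for free directions and $n^{-(r-1/2)/(d-1)}\sqrt{\log(n/\delta)}$ for the best prescribed directions.

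## 1. INTRODUCTION

We study the approximation of a random function on the unit ball $B^d\subset\mathbb R^d$, $d\ge2$, by sums of ridge functions. For a system $\mathbf a=(a_1,\dots,a_n)$ of points of the sphere $S^{d-1}$ put

$$M(\mathbf a)=\Big\{\sum_{i=1}^n g_i(a_i\cdot x): g_i\in L_2([-1,1])\Big\},\qquad M_n=\bigcup_{\mathbf a}M(\mathbf a).$$

For any set $M$ of functions write $\operatorname{dist}(f,M,L_q)=\inf_{g\in M}\|f-g\|_q$.

Maiorov [10] proved that the worst-case $L_2$ distance from a Sobolev class of smoothness $r$ to $M_n$ has order $n^{-r/(d-1)}$. The same order holds for $W_p^r$ in $L_q$ whenever $1\le q\le p\le\infty$; see Gordon *et al.* [6], Maiorov [11], and Geuchen *et al.* [5], who also repair a gap in [11]. Maiorov, Meir, and Ratsaby [12] constructed a class $\mathcal B^r$ with a uniform measure $\mu$, recalled in Section 3. They proved that the $L_2$ lower bound holds outside a set of measure $\exp(-cn^{d/(d-1)})$. Their matching upper bound holds on the whole class and uses directions that do not depend on the function. In $L_2$, therefore, the order is improved neither by discarding exceptional functions nor by adapting the directions.

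Our aim is to find the limits of these two conclusions. We use the $L_q$ version of the width introduced in [12], together with its counterpart for prescribed directions:

$$d_{n,\delta}(L_q)=\inf_{\mu(A)\ge1-\delta}\ \sup_{f\in A}\operatorname{dist}(f,M_n,L_q),$$

$$d^*_{n,\delta}(L_q)=\inf_{\mathbf a}\ \inf_{\mu(A)\ge1-\delta}\ \sup_{f\in A}\operatorname{dist}(f,M(\mathbf a),L_q).$$

As far as we know, their orders have been found only for $q=2$.

There are related results for other methods of approximation. For polynomials and Gaussian measures on the ball, the critical exponent $q=4$ appears in the work of Wang and Zhai [19]. Lower bounds for polynomials do not carry over to $M_n$, whose elements have arbitrary profiles and directions. The dependence on $\delta$ that we obtain has the form known for Kolmogorov and linear widths under Gaussian measures (Maiorov [9], Fang and Ye [4]). Oskolkov [13] showed that free directions can outperform equally spaced ones for harmonic functions in the disk, but these functions form a $\mu$-null set.

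Let $r>\max(0,\frac12-\frac2q)$. We prove the following.

(i) The order $n^{-r/(d-1)}$ is typical in $L_q$ for $1\le q<4$. At $q=4$ it is multiplied by $(\log n)^{1/4}$, and for $q>4$ by a power of $n$.

(ii) Both widths are determined up to constants for $\exp(-n^{d/(d-1)})\le\delta\le\frac12$. If $r>(d+1)/2$ they are determined down to $\delta=0$, and the typical and worst-case orders agree exactly when $q\le2$.

(iii) In the uniform norm, free directions beat every prescribed system. The gain has order $\sqrt{\log n}$ at $\delta=\frac12$ and $\sqrt n$ at $\delta=e^{-n}$.

The lower bounds replace the counting of sign vectors in [12] by explicit polynomials which annihilate $M(\mathbf a)$ and concentrate in a boundary layer of chosen thickness. The upper bounds combine Maurey's random sampling, as used by Barron [1], with the removal of peaks near the boundary. The last step uses coalescing directions, as in [13], and has an effect like that of free knots in the approximation of Brownian motion [2].

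## 2. PRELIMINARIES

Positive constants $c,C$ may change from line to line. They depend only on $d,q,r$ and on a moment exponent $p$ when one is present, and so do the constants in $\asymp$. Measures on balls and spheres are normalized to have mass one, and $\sigma$ denotes the measure on $S^{d-1}$. We put $M_0=\{0\}$.

Let $\mathcal P_s$ be the polynomials of degree at most $s$ on $B^d$, and let $\mathcal V_s$ be the orthogonal complement of $\mathcal P_{s-1}$ in $\mathcal P_s$. We regard the space $\mathcal P_s^h$ of homogeneous polynomials of degree $s$ as a subspace of $L_2(\sigma)$. Then $\mathcal P_s^h\subset\mathcal P_{s+2}^h$, and

$$\dim\mathcal V_s=\dim\mathcal P_s^h=m_s:=\binom{s+d-1}{d-1}.$$

The next facts are standard; see [3, 14]. The projection of $S^{d+1}\subset\mathbb R^{d+2}$ onto the first $d$ coordinates carries the measure on $S^{d+1}$ to the measure on $B^d$. We use it to view functions on $B^d$ as functions on $S^{d+1}$. Elements of $\mathcal V_s$ then become spherical harmonics of degree $s$, and ridge functions become zonal functions.

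Let $C_s=C_s^{d/2}$ be the Gegenbauer polynomial and put $e_s=(2s+d)/d$. For $P\in\mathcal V_s$, $a\in S^{d-1}$, and any integrable ridge function $g(a\cdot x)$, the Funk–Hecke formula gives

$$\langle P,e_sC_s(a\cdot x)\rangle=P(a),\qquad \langle P,g(a\cdot x)\rangle=c_s(g)P(a),\tag{1}$$

with a number $c_s(g)$ independent of $P$. On $S^{d-1}$ the function $C_s(a\cdot b)$ is the reproducing kernel of $\mathcal P_s^h$, and $C_s(1)=m_s$. Consequently

$$T_sh(x)=\int h(a)C_s(a\cdot x)\,d\sigma(a)$$

defines a bijection of $\mathcal P_s^h$ onto $\mathcal V_s$, with

$$T_sh|_{S^{d-1}}=h,\qquad \|T_sh\|_2^2=e_s^{-1}\|h\|_2^2.\tag{2}$$

By (1) and (2), any $m_s$ points $\mathbf a$ that are unisolvent for $\mathcal P_s^h$ satisfy $\mathcal P_s\subset M(\mathbf a)$.

Let $K\ge1$ be an integer, and let $\eta$ be a fixed smooth function which is constant on $[0,1]$ and vanishes on $[2,\infty)$. The kernel $L=\sum_s\eta(s/K)e_sC_s$ satisfies, for $z,z'\in S^{d+1}$,

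$$|L(z\cdot z')|+K^{-1}|\nabla_zL(z\cdot z')|\le C\,\Omega(z,z'),\qquad \Omega(z,z'):=\frac{K^{d+1}}{(1+K|z-z'|)^{d+3}},\tag{3}$$

where the gradient is tangential [3, Section 2.6]. When $\eta=1$ on $[0,1]$, we denote convolution with $L$ by $V_K$. This operator reproduces $\mathcal P_K$, maps $L_1(B^d)$ into $\mathcal P_{2K}$, and maps each $M(\mathbf a)$ into itself.

For $x\in B^d$, and also for scalar $x\in[-1,1]$, put

$$\rho(x)=1+K\sqrt{1-|x|^2}.$$

Then $\rho(a\cdot x)\ge\rho(x)$ for $a\in S^{d-1}$, and doubling $K$ at most doubles $\rho$. On $S^{d+1}$ we have $\rho(z)\le\rho(z')(1+K|z-z'|)$. Hence

$$\int\Omega(z,z')\,dz'\le C,\qquad \int\Omega(z,z')\rho(z')^{-1/2}\,dz'\le C\rho(z)^{-1/2}.\tag{4}$$

**LEMMA 1.** *Let $P\in\mathcal P_K$ and $x\in B^d$.*

(a) $P(x)^2\le CK^{d+1}\rho(x)^{-1}\|P\|_2^2$.

(b) *If $P$ is a ridge function with direction $a$, then* $P(x)^2\le CK^{d+1}\rho(a\cdot x)^{-d}\|P\|_2^2$.

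(c) *For $\gamma\in\{0,\frac12\}$,* $\int\rho(a\cdot x)^{\gamma-d}\,d\sigma(a)\le CK^{1-d}\rho(x)^{\gamma-1}$.

*Proof.* Since $P=V_KP$, we have $P(z)^2\le C\int\Omega(z,z')P(z')^2dz'$. The mean of $\Omega(\cdot,z')$ over a sphere of dimension $k\le d$ and radius $\theta$ is at most $CK^{d+1}(1+K\theta)^{-k}$. In (a), average over the circle of radius $\sqrt{1-|x|^2}$ lying above $x$. In (b), average over the $d$-sphere of radius $\sqrt{1-(a\cdot x)^2}$ on which the zonal function is constant.

For (c), let $\varphi\in[0,\pi/2]$ be the angle between the lines spanned by $a$ and $x$. Then $1-(a\cdot x)^2\ge\max(1-|x|^2,\sin^2\varphi)$. The integral is therefore at most $C\int_0^\infty(\rho(x)+K\varphi)^{\gamma-d}\varphi^{d-2}d\varphi$, which gives the claim. ∎

Part (a) and Hölder's inequality yield

$$\|P\|_q\le CK^{(d+1)(1/2-1/q)}\|P\|_2\qquad(P\in\mathcal P_K,\ q\ge2).\tag{5}$$

Finally, put $\bar x=(x,\sqrt{1-|x|^2})\in S^d$. Let $X_K\subset B^d$ be a maximal $(10K)^{-1}$-separated set for the metric $|\bar x-\bar y|$. Bernstein's inequality on great circles and a comparison of areas give

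$$\|P\|_\infty\le2\max_{\xi\in X_K}|P(\xi)|\quad(P\in\mathcal P_{2K}),\qquad \#\{\xi\in X_K:\rho(\xi)\le R\}\le CRK^{d-1}.\tag{6}$$

## 3. THE UNIFORM MEASURE

The construction in [12] starts from the system obtained by orthonormalizing the monomials in order of increasing degree. Its elements of degree $s$ span $\mathcal V_s$. Let

$$\Phi_N=\bigoplus_{2^N<s\le2^{N+1}}\mathcal V_s .$$

The class $\mathcal B^r$ consists of the functions

$$f=\sum_{N\ge0}2^{-rN}u_N,\qquad u_N\in\Phi_N,\quad\|u_N\|_2\le1.$$

Under $\mu$ the $u_N$ are independent, and each is uniformly distributed in the unit ball of $\Phi_N$. Our normalization of Lebesgue measure only rescales $f$ by a constant. An assertion $\mu(A)\ge\lambda$ will mean that $A$ contains a measurable set of measure at least $\lambda$.

Write $K=2^N$, $D=\dim\Phi_N\asymp K^d$, and $u=u_N$. Let $G$ be a standard Gaussian vector in $\Phi_N$. We use three classical facts about Gaussian vectors.

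* *Concentration* [8]. If $F$ is 1-Lipschitz, then $F(G)$ has variance at most one, and $\mathbb P\{\pm(F(G)-\mathbb EF(G))\ge y\}\le e^{-y^2/2}$ for $y\ge0$.
* *Sudakov's inequality* [8]. If $\phi_1,\dots,\phi_l$ have mutual distances at least $y$, then $\mathbb E\max_i\langle G,\phi_i\rangle\ge cy\sqrt{\log l}$.
* *Šidák's inequality* [18]. The Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures.

We may realize $u$ as $G/\|G\|_2$ times an independent radius. Outside an event of probability $2e^{-cD}$,

$$\|G\|_2\le2\sqrt D\quad\text{and}\quad u=\tau G\ \text{ with }\ \tau\ge1/(4\sqrt D).\tag{7}$$

The vector $u$ is also a projection of a uniform point of $S^{D+1}$. Concentration on the sphere [8] therefore shows that

$$\mathbb P\{u\in A\}\ge\tfrac12\quad\Longrightarrow\quad\mathbb P\{\operatorname{dist}(u,A,L_2)>y\}\le2e^{-cDy^2}.\tag{8}$$

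For a unit vector $\phi\in\Phi_N$, the density of $\langle u,\phi\rangle$ is $c_D(1-y^2)^{(D-1)/2}$ with $c_D\asymp\sqrt D$. Integrating it between $\frac14\sqrt{t/D}$ and $\frac12\sqrt{t/D}$, we find an absolute constant $t_0$ such that

$$\mathbb P\big\{|\langle u,\phi\rangle|\ge\tfrac14\sqrt{t/D}\big\}\ge4e^{-t}\qquad(t_0\le t\le D).\tag{9}$$

The same density and Lemma 1(a) give

$$(\mathbb E|u(x)|^p)^{1/p}\le C\sqrt{pK/\rho(x)}\qquad(p\ge1),\tag{10}$$

with $C$ independent of $p$.

Put $\beta=\frac12-\frac2q$ and

$$\omega_q(K)=\begin{cases}1,&1\le q<4,\\ (\log2K)^{1/4},&q=4,\\ K^\beta,&4<q\le\infty,\end{cases}\qquad\omega_q^*(K)=\begin{cases}\omega_q(K),&q<\infty,\\ \sqrt{K\log2K},&q=\infty.\end{cases}$$

Then

$$\mathbb E\|u\|_q\le C\omega_q^*(K).\tag{11}$$

For $q<\infty$ this follows from (10) with $p=q$, because $\int\rho^{-q/2}dx\le C\int_0^1(1+K\theta)^{-q/2}\theta\,d\theta$. For $q=\infty$, use (6) and (10) with $p=2+\log K$.

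## 4. MAIN RESULTS

Let $d\ge2$, $1\le q\le\infty$, and $n\ge1$. Set $\kappa=n^{1/(d-1)}$.

**THEOREM 1.** *Let $r>0$. Put $\alpha(n)=n^{d/(d-1)}$ if $q<4$, and $\alpha(n)=n$ if $q\ge4$. Then*

$$\mu\{f:\operatorname{dist}(f,M_n,L_q)\ge c\,\kappa^{-r}\omega_q(\kappa)\}\ge1-e^{-\alpha(n)}.$$

For $0<r\le\beta$ it follows that, almost surely, the error does not tend to zero. The assumption on $r$ in the next two theorems is thus needed for convergence.

**THEOREM 2.** *Let $r>\max(\beta,0)$. For every $t\ge\frac12$,*

$$\mu\Big\{f:\operatorname{dist}(f,M_n,L_q)\le C\kappa^{-r}\big(\omega_q(\kappa)+\kappa^\beta n^{-1/2}\sqrt t\,\big)\Big\}\ge1-e^{-t}.$$

**THEOREM 3.** *Let $r>\max(\beta,0)$, $\exp(-n^{d/(d-1)})\le\delta\le\frac12$, and $t=\log(1/\delta)$. Then, uniformly in $n$ and $\delta$,*

$$d_{n,\delta}(L_q)\asymp\kappa^{-r}\big(\omega_q(\kappa)+\kappa^\beta n^{-1/2}\sqrt t\,\big),\tag{12}$$

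$$d^*_{n,\delta}(L_q)\asymp\kappa^{-r}\big(\omega^*_q(\kappa)+\kappa^\beta n^{-1/q}\sqrt t\,\big).\tag{13}$$

*If $q\le2$ or $r>(d+1)/2$, both relations also hold for $0\le\delta<\exp(-n^{d/(d-1)})$, with $t=n^{d/(d-1)}$.*

**COROLLARY 1.** *Let $r>\max(\beta,0)$. For almost every $f$ and all $n\ge n_0(f)$,*

$$\operatorname{dist}(f,M_n,L_q)\asymp\kappa^{-r}\omega_q(\kappa).$$

*The average distance $\big(\int\operatorname{dist}(f,M_n,L_q)^p\,d\mu\big)^{1/p}$ has the same order for every $0<p<\infty$.*

For the first assertion apply the Borel–Cantelli lemma to Theorem 1 and to Theorem 2 with $t=n$, noting that $\kappa^\beta\le C\omega_q(\kappa)$. For the second use Theorem 1 and integrate the tail bound of Theorem 2. The case $\delta=0$ of Theorem 3 gives the next statement.

**COROLLARY 2.** *Let $r>(d+1)/2$. Then*

$$\sup_{f\in\mathcal B^r}\operatorname{dist}(f,M_n,L_q)\asymp\kappa^{-r+\max(0,1-2/q)}.$$

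*This is also the almost sure order if and only if $q\le2$.*

Three lemmas prepare the lower bounds. Let $K=2^N$ be the least power of two with $K\ge C_0\kappa$, where $C_0\ge16$ is a large constant. The constants in estimates written in terms of $K$ will not depend on $C_0$. Put

$$\mathcal H=\mathcal P_K^h,\qquad\mathcal H'=\mathcal P_{K/2}^h\subset\mathcal H,\qquad m=m_{K/4},\qquad\varepsilon=n/m,$$

$$\mathcal W=\Big\{w\in\mathcal H':0\le w\le1,\ \int(1-w)\,d\sigma\le\varepsilon\Big\}.$$

By increasing $C_0$ we can make $\varepsilon$ as small as we wish and ensure that $D\ge n^{d/(d-1)}$. We assume $\varepsilon\le\frac14$.

The first lemma is a dimension count, in the spirit of the lower bound for radial functions in [7].

**LEMMA 2.** *For every $\mathbf a$ there is a $w\in\mathcal W$ vanishing at $a_1,\dots,a_n$.*

*Proof.* The elements of $\mathcal P_{K/4}^h$ that vanish on $\mathbf a$ form a subspace of dimension at least $m-n$. Take an orthonormal basis $(p_i)$ of it and set $w=m^{-1}\sum p_i^2$. Then $\int w\,d\sigma\ge1-\varepsilon$. Also $w\le1$, since the squares of a full orthonormal basis of $\mathcal P_{K/4}^h$ sum to $m$. ∎

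**LEMMA 3.** *For $H\in\mathcal H$ define*

$$\Theta(H)=\inf_{\mathbf a}\max\{\langle H,h\rangle:h\in\mathcal H,\ \|h\|_2\le1,\ h(a_1)=\dots=h(a_n)=0\}.$$

*If $H$ is a standard Gaussian vector in $\mathcal H$, then with probability at least $1-Ce^{-cK^{d-1}}$ we have both $\Theta(H)\ge cK^{(d-1)/2}$ and $\Theta(H)\ge c\|H\|_2$.*

*Proof.* Let $h$ be the projection of $H$ onto $\mathcal H'$. The function $F(H)=\sup_{w\in\mathcal W}\|(1-w)h\|_2$ is 1-Lipschitz, and $F(H)\le\varepsilon^{1/4}\|h\|_4$. Each value $h(a)$ is Gaussian with variance $m_{K/2}$, so $\mathbb EF\le(3\varepsilon)^{1/4}\sqrt{m_{K/2}}$. For small $\varepsilon$, concentration shows that with the stated probability

$$\|h\|_2^2\ge\frac{m_{K/2}}4,\qquad\|H\|_2\le2\sqrt{m_K},\qquad F(H)\le\frac{m_{K/2}}{16\sqrt{m_K}}.$$

Given $\mathbf a$, take $w$ from Lemma 2. The polynomial $wh\in\mathcal H$ vanishes on $\mathbf a$ and has norm at most $2\sqrt{m_K}$. Moreover,

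$$\langle H,wh\rangle\ge\|h\|_2^2-\|H\|_2F(H)\ge m_{K/2}/8.$$

Since $m_{K/2}\asymp m_K\asymp K^{d-1}$, both claims follow. ∎

**LEMMA 4.** *For each $J\in\{1,2,4,\dots,K/8\}$ there are linear isometries $\Psi_{J,j}:\mathcal H\to\Phi_N$, $1\le j\le J$, with mutually orthogonal ranges and the following properties.*

(a) *If $h$ vanishes on $\mathbf a$, then $\Psi_{J,j}h\perp M(\mathbf a)$.*

(b) *Every $\phi=\sum_j\Psi_{J,j}h_j$ satisfies $\|\rho^2\phi\|_2\le CJ^2\|\phi\|_2$.*

(c) *The map $\Psi=\Psi_{1,1}$ satisfies $\|\Psi h\|_1\le CK^{-1}\|h\|_1$.*

*Proof.* Fix a smooth $\zeta$ with compact support in $(0,1)$ and with $\zeta=1$ on $[\frac13,\frac23]$. Put $\zeta_j(s)=\zeta(J(s-K)/K-j+1)$ and

$$\Psi_{J,j}h=\lambda_j^{-1}\sum_{s\text{ even}}\zeta_j(s)e_sT_sh,\qquad\lambda_j^2=\sum_{s\text{ even}}\zeta_j(s)^2e_s\asymp K^2/J.$$

The $\zeta_j$ have disjoint supports in $(K,2K)$. Hence (2) gives the isometry and the orthogonality, and (1) gives (a).

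Let $J=1$ and $L=\sum_s\zeta_1(s)e_sC_s$. Since $h$ is even, odd degrees contribute nothing to $\int h(a)L(a\cdot x)\,d\sigma(a)$, so this integral equals $\lambda_1\Psi h(x)$. Now (c) follows from (3) and (4).

For (b), expand the $h_j$ in an orthonormal basis of spherical harmonics. Let $Y$ be one of them, of even degree $\ell\le K$, extended as a homogeneous polynomial. Put $s=\ell+2k$ and $\gamma=\ell+d/2-1$. The usual Jacobi basis of $\mathcal V_s$ [3, Chapter 11] and the equality $P_k^{(0,\gamma)}(1)=1$ show that

$$T_sY(x)=P_k^{(0,\gamma)}(2|x|^2-1)Y(x).$$

Components belonging to different $Y$ remain orthogonal after multiplication by a radial function. We may thus assume

$$\phi=\sum_{s\text{ even}}y_se_sT_sY,\qquad y_s=\sum_jc_j\lambda_j^{-1}\zeta_j(s),\qquad\sum_jc_j^2=1.$$

Let $b_k=k(k+\gamma)/(2k+\gamma)$, with $b_0=0$. The three-term recurrence for Jacobi polynomials reads

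$$\tfrac d2\,e_s(1-|x|^2)T_sY=b_{k+1}(T_s-T_{s+2})Y+b_k(T_s-T_{s-2})Y.$$

The coefficient of $T_sY$ in $\frac d2(1-|x|^2)\phi$ is therefore

$$b_k(2y_s-y_{s+2}-y_{s-2})+(b_{k+1}-b_k)(y_s-y_{s+2}).$$

Here $0\le b_k\le CK$ and $|b_{k+1}-b_k|\le1$. The first and second differences of $\zeta_j$ are $O(J/K)$ and $O(J^2/K^2)$. They are supported on $O(K/J)$ points, and these supports have bounded overlap. Hence the squares of the coefficients sum to at most $CJ^4/K^3$.

Since $\|T_sY\|_2^2\le C/K$, we obtain $\|(1-|x|^2)\phi\|_2\le CJ^2/K^2$. This proves (b), because $\rho^2\le2+2K^2(1-|x|^2)$. ∎

### 4.1. Proof of Theorem 1

Let $q'$ be the exponent conjugate to $q$. If $0\ne\phi\in\Phi_N$ and $\phi\perp M(\mathbf a)$, Hölder's inequality gives

$$\operatorname{dist}(f,M(\mathbf a),L_q)\ge K^{-r}|\langle u,\phi\rangle|/\|\phi\|_{q'}.\tag{14}$$

For $q\ge2$ we have $\|\phi\|_{q'}\le\|\phi\|_1^{1-2/q}\|\phi\|_2^{2/q}$. Taking $\phi=\Psi h$ and using Lemma 4(a),(c), we obtain for every $f\in\mathcal B^r$

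$$\operatorname{dist}(f,M_n,L_q)\ge cK^{-r+1-2/q}\,\Theta(\Psi^*u)\qquad(q\ge2).\tag{15}$$

In the three cases below we assume that (7) holds.

*The case $q>4$.* The vector $\Psi^*G$ is standard Gaussian in $\mathcal H$. By Lemma 3, $\Theta(\Psi^*u)\ge cK^{-1/2}$ outside an event of probability $Ce^{-cK^{d-1}}$. Then (15) gives the lower bound $cK^{-r+\beta}$.

*The case $q=4$.* There are fewer than $K$ pairs $(J,j)$. Outside an event of probability $CKe^{-cK^{d-1}}$, the conclusion of Lemma 3 holds for all the vectors $\Psi_{J,j}^*G$.

Given $\mathbf a$, choose corresponding maximizers $h_{J,j}$ and put $\phi_J=J^{-1/2}\sum_j\Psi_{J,j}h_{J,j}$. Then $\phi_J\perp M(\mathbf a)$ and

$$\|\phi_J\|_2\le1,\qquad\|\rho^2\phi_J\|_2\le CJ^2,\qquad\langle u,\phi_J\rangle\ge c\sqrt{J/K}.$$

The function $\phi=\sum_J\sqrt{K/J}\,\phi_J$ thus satisfies $\langle u,\phi\rangle\ge c\log K$.

Cover the ball by the shells $E_R=\{R\le\rho<2R\}$, $R=1,2,4,\dots,K$. The measure of $E_R$ is at most $C(R/K)^2$, and

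$$\|\phi\|_{L_2(E_R)}\le C\sum_J\sqrt{K/J}\,\min(1,J^2/R^2)\le C\sqrt{K/R}.$$

By Hölder's inequality $\|\phi\|_{L_{4/3}(E_R)}\le C$, and so $\|\phi\|_{4/3}\le C(\log K)^{3/4}$. Now (14) gives the lower bound $cK^{-r}(\log K)^{1/4}$.

*The case $q<4$.* It suffices to treat $q=1$, for which we need a bounded test function. We find it by projecting $G$ onto an intersection of slabs, a device used in discrepancy theory by Rothvoss [17].

Take $J=K/8$. For $w\in\mathcal W$ define a contraction $S_w:(\mathcal H')^J\to\Phi_N$ and an operator $B_w$ by

$$S_w(h_1,\dots,h_J)=\sum_j\Psi_{J,j}(wh_j),\qquad B_w=S_wS_w^*.$$

Then $\|B_w-B_{w'}\|\le2\|w-w'\|_\infty$. If $w$ vanishes on $\mathbf a$, the range of $B_w$ is orthogonal to $M(\mathbf a)$. Also

$$\mathbb E\|S_w^*G\|^2=Jm_{K/2}\int w^2\,d\sigma\ge4c_1D$$

for some $c_1=c_1(d)>0$.

For a constant $R$ to be chosen, let

$$Q_w=\{y\in\Phi_N:|B_wy(\xi)|\le R\sqrt D\ \text{ for all }\xi\in X_K\}.$$

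By Lemma 1(a), the variable $B_wG(\xi)$ has variance at most $CDK/\rho(\xi)$. A standard normal variable lies in $[-v,v]$ with probability at least $e^{-C/v}$ for every $v>0$. Šidák's inequality and (6) therefore give

$$\mathbb P\{G\in Q_w\}\ge\exp\Big(-\frac CR\sum_{\xi\in X_K}\sqrt{K/\rho(\xi)}\Big)\ge e^{-CD/R}.$$

Concentration, applied to the lower tail of $\operatorname{dist}(G,Q_w,L_2)$, shows that this distance has mean at most $C\sqrt{D/R}$. Fix $R$ so that the last quantity is at most $c_1\sqrt D/8$. By concentration again, outside an event of probability $2e^{-cD}$,

$$\langle G,B_wG\rangle\ge c_1D,\qquad\operatorname{dist}(G,Q_w,L_2)\le c_1\sqrt D/4.\tag{16}$$

In the uniform norm, $\mathcal W$ contains a $K^{-d}$-net with at most $(3K^d)^{m_{K/2}}\le\exp(CK^{d-1}\log K)$ elements. For large $C_0$, (16) thus holds on the whole net outside an event of probability $e^{-cK^d}$.

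Given $\mathbf a$, take $w$ from Lemma 2 and a point $w'$ of the net within $K^{-d}$ of it. Let $y$ be the point of $Q_{w'}$ nearest to $G$. Since $Q_{w'}$ is convex and contains $0$, we have $\|y\|_2\le\|G\|_2\le2\sqrt D$.

Put $\phi=B_wy$. Then $\phi\perp M(\mathbf a)$ and $\|\phi-B_{w'}y\|_2\le4K^{-d}\sqrt D$. By (5) and (6), $\|\phi\|_\infty\le C\sqrt D$. By (16),

$$\langle G,\phi\rangle\ge c_1D-\tfrac12c_1D-8K^{-d}D\ge\tfrac14c_1D.$$

Now (7) and (14) give the lower bound $cK^{-r}$.

In each case the exceptional event does not depend on $\mathbf a$. Together with the failure of (7), it has probability at most $e^{-\alpha(n)}$ once $C_0$ is large. Since $K\asymp\kappa$, the theorem follows. ∎

### 4.2. Proof of Theorem 2

In the next three lemmas $K\ge1$ is any integer. Lipschitz constants on $B^d$ refer to the metric $|\bar x-\bar y|$. For $b\in S^{d-1}$ consider the cap

$$\Gamma(b,\theta)=\{x\in B^d:|\bar x-\bar b|<\theta\}=\{x\in B^d:b\cdot x>1-\theta^2/2\}.$$

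**LEMMA 5.** *Let $\psi$ have Lipschitz constant at most $\Lambda>0$ and vanish outside $\Gamma(b,\theta)$. For every integer $k\ge1$ there is a uniform limit $g$ of elements of $M_{(k+1)^{d-1}}$ such that $\|\psi-g\|_\infty\le C\Lambda\theta k^{-1/2}$ and $g=0$ outside $\Gamma(b,2\theta)$.*

*Proof.* We may assume that $b$ is the last coordinate vector. Write $x=(x',x_d)$. A slice $x_d=\mathrm{const}$ of the cap is a $(d-1)$-dimensional ball of radius less than $\theta$. After rescaling the slice to the unit ball, $\psi$ is Hölder continuous on it with exponent $\frac12$ and constant $C\Lambda\theta$. By Jackson's theorem, some polynomial in $x'$ of degree at most $k$ approximates $\psi$ on this slice within $C\Lambda\theta k^{-1/2}$. On slices that miss the cap we take the zero polynomial.

By compactness, each of these polynomials serves on all nearby slices with twice that error bound. A fine partition of unity in $x_d$ now gives a function

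$$g(x)=\sum_{|\alpha|\le k}(x')^\alpha\chi_\alpha(x_d),$$

with continuous $\chi_\alpha$, which has the required error and support.

Extend $\chi_\alpha$ continuously to $\mathbb R$ and choose $F_\alpha$ with $F_\alpha^{(|\alpha|)}=\chi_\alpha$. As $\epsilon\to0$,

$$\epsilon^{-|\alpha|}\sum_{0\le\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\binom\alpha\gamma F_\alpha(x_d+\epsilon\gamma\cdot x')\longrightarrow(x')^\alpha\chi_\alpha(x_d)$$

uniformly on $B^d$. All these sums use only the directions of the vectors $(\epsilon\gamma,1)$, $\gamma\in\{0,\dots,k\}^{d-1}$. ∎

**LEMMA 6.** *There is a $p_0=p_0(d)$ with the following property. Let $p\ge p_0$, and let $P$ be a random element of $\mathcal P_K$ such that $(\mathbb E|P(x)|^p)^{1/p}\le\rho(x)^{-1/2}$ for all $x$. Then for every integer $\nu\ge0$,*

$$\mathbb E\operatorname{dist}(P,M_\nu,L_\infty)\le C\big(K^{d-1}/(\nu+1)\big)^{1/p}.$$

*Proof.* Divide the functions $(1-K|\bar x-\bar\xi|)_+$, $\xi\in X_K$, by their sum. This gives a partition of unity $(\psi_\xi)$ with Lipschitz constants at most $CK$. Put

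$$H_\xi=\int_{S^{d+1}}\Omega\big((\bar\xi,0),z\big)\,|P(z)|\,dz.$$

By (3) and the identity $P=V_KP$, we have $|P|\le CH_\xi$ on the support of $\psi_\xi$, and $P\psi_\xi$ has Lipschitz constant at most $CKH_\xi$. By (4) and Minkowski's inequality,

$$\mathbb EH_\xi^p\le C\rho(\xi)^{-p/2}.\tag{17}$$

Let $b_\xi$ be a point of $S^{d-1}$ nearest to $\xi$. Then $|\bar\xi-\bar b_\xi|^2\le2(1-|\xi|^2)$, so $\psi_\xi$ vanishes outside $\Gamma(b_\xi,2\rho(\xi)/K)$.

Let $\tau>0$. The pieces $P\psi_\xi$ with $H_\xi\le\tau$ have a sum bounded by $C\tau$, and we leave them unapproximated. To each other piece we apply Lemma 5 with

$$k=\big\lceil(H_\xi\,\rho(\xi)^{d+2}/\tau)^2\big\rceil.$$

The resulting error is at most $C\tau\rho(\xi)^{-d-1}$, and it vanishes unless $|\bar x-\bar\xi|\le6\rho(\xi)/K$. For a given $x$, at most $C2^{id}$ points $\xi$ with $2^i\le\rho(\xi)<2^{i+1}$ meet this condition. The errors therefore sum to at most $C\tau$ at every point.

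Put $\gamma=2(d-1)(d+2)$ and $p_0=2\gamma+4$. The number of directions used is at most

$$C_1\sum_{H_\xi>\tau}(H_\xi/\tau)^{2(d-1)}\rho(\xi)^\gamma\le C_1\tau^{-p}\Sigma,\qquad\Sigma:=\sum_{\xi}H_\xi^p\rho(\xi)^\gamma.$$

If $\Sigma=0$, then $P=0$. Otherwise choose $\tau^p=2C_1\Sigma/(\nu+1)$. The number of directions is then less than $\nu+1$, and hence $\operatorname{dist}(P,M_\nu,L_\infty)\le C(\Sigma/(\nu+1))^{1/p}$. Finally, (17) and (6) give $\mathbb E\Sigma\le C\sum_\xi\rho(\xi)^{-2}\le CK^{d-1}$. ∎

**LEMMA 7.** *Let $P\in\mathcal P_K$, $\nu\ge0$, and $2\le q<\infty$. Then*

$$\operatorname{dist}(P,M_\nu,L_q)\le CK^{d/2+\beta}(\nu+1)^{-1/2}\|P\|_2.$$

*For $q=\infty$ the same bound holds with the additional factor $(1+K^{d-1}/(\nu+1))^{1/p}$, for any fixed $p\ge p_0$.*

*Proof.* Let $\|P\|_2=1$. For $\nu\le1$ the claim follows from (5). The construction below applies to every $\nu\ge1$.

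Write $P=\sum P_s$ with $P_s\in\mathcal V_s$, and define the ridge polynomials $g_a(x)=\sum_sP_s(a)C_s(a\cdot x)$. By (1) and (2),

$$P=\int g_a\,d\sigma(a),\qquad Q:=\int\|g_a\|_2^2\,d\sigma(a)=\sum_sm_s\|P_s\|_2^2\le CK^{d-1}.$$

Draw $a$ with density $\pi(a)=\|g_a\|_2^2/Q$, and let $Y=g_a/\pi(a)$ and $v(x)=\mathbb EY(x)^2$. Then $\mathbb EY=P$ and $\int v\,dx\le Q$. Lemma 1(b),(c) gives

$$v(x)\le CK^{d+1}\rho(x)^{-1},\qquad\mathbb E\big[Y(x)^2\rho(a\cdot x)^{1/2}\big]\le CK^{d+1}\rho(x)^{-1/2}.\tag{18}$$

We shall clip $Y$ at a level that depends only on $a\cdot x$, so that the result $Y'$ is still a continuous ridge function. Let $g\in M_\nu$ be the mean of $\nu$ independent copies of $Y'$. For $p\ge2$, Rosenthal's inequality [16] gives

$$\mathbb E|g(x)-\mathbb EY'(x)|^p\le C\big((v(x)/\nu)^{p/2}+\nu^{1-p}\,\mathbb E|Y'(x)|^p\big).\tag{19}$$

Set $\Lambda=(\nu K^{d+1})^{1/2}$.

For $q<\infty$ we clip at $\pm\Lambda$. Then $|P-\mathbb EY'|\le v/\Lambda\le C\sqrt{v/\nu}$ and $\mathbb E|Y'|^q\le\Lambda^{q-2}v$. By (18) and (19),

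$$\mathbb E\|P-g\|_q^q\le C\nu^{-q/2}K^{(d+1)(q/2-1)}\int v\,dx\le C\nu^{-q/2}K^{(d+1)q/2-2}.$$

This is the asserted estimate.

For $q=\infty$ we clip at $\pm\Lambda\rho(a\cdot x)^{-1/2}$. Put $T=(K^{d+1}/\nu)^{1/2}$. The second bound in (18) gives $|P(x)-\mathbb EY'(x)|\le CT\rho(x)^{-1/2}$. Since $|Y'(x)|\le\Lambda\rho(x)^{-1/2}$, the first bound in (18) and (19) then yield

$$(\mathbb E|P(x)-g(x)|^p)^{1/p}\le CT\rho(x)^{-1/2}.$$

By (4) and Minkowski's inequality, the polynomial $P-V_Kg=V_K(P-g)\in\mathcal P_{2K}$ satisfies the same bound. Apply Lemma 6 to it, and recall that $V_Kg\in M_\nu$. We obtain

$$\operatorname{dist}(P,M_{2\nu},L_\infty)\le CT(K^{d-1}/\nu)^{1/p}.$$

Replacing $\nu$ by $\lfloor\nu/2\rfloor$ completes the proof. ∎

We now prove the theorem. Let $N_0$ be the largest $N\ge0$ with $m_{2^N}\le n/2$, or $N_0=0$ if there is none. Then $2^{N_0}\asymp\kappa$, and the blocks of $f$ with $N<N_0$ are represented exactly using at most $n/2$ directions that do not depend on $f$. The remaining blocks have total $L_2$ norm at most $C\kappa^{-r}$. This settles the case $q\le2$ for every $f\in\mathcal B^r$, as in [12].

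Let $q>2$. For $j\ge0$ put

$$K_j=2^{N_0+j},\qquad\nu_j=\Big\lfloor\frac{n}{8(j+1)^2}\Big\rfloor.$$

Then $2\sum_j\nu_j\le n/2$ and $K_j^{d-1}/(\nu_j+1)\le C2^{jd}$. If $q<\infty$, let $\theta_j=1$. If $q=\infty$, fix $p\ge p_0$ with $d/p<r-\frac12$ and let $\theta_j=2^{jd/p}$.

For a suitable $C$, the vector $u_{N_0+j}$ lies with probability at least $\frac12$ in the set

$$A_j=\{y\in\Phi_{N_0+j}:\operatorname{dist}(y,M_{\nu_j},L_q)\le C\theta_j\omega_q(K_j)\}.$$

For $q<\infty$ this follows from (11). For $q=\infty$ it follows from (10) and Lemma 6.

By (8), outside an event of probability $2^{-j-1}e^{-t}$, the vector $u_{N_0+j}$ is the sum of an element of $A_j$ and a polynomial in $\mathcal P_{2K_j}$ of $L_2$ norm at most $CK_j^{-d/2}\sqrt{t+j}$. Applying Lemma 7 to this polynomial, we get

$$\operatorname{dist}(u_{N_0+j},M_{2\nu_j},L_q)\le C\theta_j\Big(\omega_q(K_j)+(j+1)K_j^\beta\sqrt{(t+j)/n}\Big).\tag{20}$$

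With probability at least $1-e^{-t}$ this holds for all $j$. Multiply (20) by $K_j^{-r}$ and sum over $j$. The series converges because $r>\max(\beta,0)$ and by the choice of $p$, and its sum is at most

$$C\kappa^{-r}\big(\omega_q(\kappa)+\kappa^\beta\sqrt{t/n}\big).$$

Only finitely many $\nu_j$ are nonzero, and at most $n$ directions are used in all. ∎

### 4.3. Proof of Theorem 3

For $q\le2$ both right-hand sides have order $\kappa^{-r}$, since $t\le\kappa^d$. The upper bound was obtained above for all $f$ with prescribed directions. The lower bound follows from Theorem 1, because $1-e^{-\alpha(n)}>\frac12\ge\delta$. From now on let $q>2$.

*Upper bounds.* Theorem 2 gives the upper bound in (12). For (13), use only the prescribed directions that represent the blocks with $N<N_0$. By (11), (8), and (5), with probability at least $1-e^{-t}$ we have

$$\|u_{N_0+j}\|_q\le C\big(\omega_q^*(K_j)+K_j^{1/2-(d+1)/q}\sqrt{t+j}\,\big)\qquad(j\ge0).$$

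Multiply by $K_j^{-r}$ and sum, using $\kappa^{1/2-(d+1)/q}=\kappa^\beta n^{-1/q}$.

Now let $r>(d+1)/2$. Apply Lemma 7 with $\nu=\nu_j$ directly to $u_{N_0+j}$, whose $L_2$ norm is at most one. If $q=\infty$, choose $p\ge p_0$ with $d/p<r-(d+1)/2$. Summation gives the upper bound in (12), with $t=\kappa^d$, for every $f\in\mathcal B^r$. Using (5) in place of Lemma 7 does the same for (13).

*Lower bounds.* Both widths are nonincreasing in $\delta$, so we may assume $\delta=e^{-t}$ with $t\le\kappa^d$. An event of probability greater than $\delta$ meets every set of measure at least $1-\delta$. It is therefore enough to obtain each of the two terms on such an event.

Theorem 1 gives $d^*_{n,\delta}\ge d_{n,\delta}\ge c\kappa^{-r}\omega_q(\kappa)$. For $t<t_0$ this also accounts for the second terms in (12) and (13). In treating those terms we may thus assume $t_0\le t\le D$, where $K=2^N$, $D$, and $u$ are as in Section 4.1.

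By (9), $\|\Psi^*u\|_2\ge\frac14\sqrt{t/D}$ with probability at least $4\delta$. The direction of $\Psi^*u$ is uniformly distributed and independent of its length, and $\Theta$ is positively homogeneous. For large $C_0$, Lemma 3 therefore shows that $\Theta(\Psi^*u)\ge c\sqrt{t/D}$ with probability at least $2\delta$. By (15),

$$d_{n,\delta}(L_q)\ge cK^{-r+1-2/q-d/2}\sqrt t\ \ge\ c\kappa^{-r+\beta}n^{-1/2}\sqrt t.$$

This proves (12).

For (13), fix $\mathbf a$ and take $w$ from Lemma 2. For $b\in S^{d-1}$ let

$$k_b(a)=\big(C_{K/4}(a\cdot b)/m\big)^2.$$

Then $k_b\in\mathcal H'$, $0\le k_b\le1$, $k_b(b)=1$, and $\int k_b\,d\sigma=1/m$. The set $\{w\ge\frac12\}$ has measure at least $\frac12$, while each set $\{k_b>\frac14\}$ has measure at most $4/m$. We can thus choose successively $l\ge m/8$ points $b_i$ such that $w(b_i)\ge\frac12$ and $k_{b_j}(b_i)\le\frac14$ for $i\ne j$.

The polynomials $h_i=wk_{b_i}\in\mathcal H$ vanish on $\mathbf a$ and satisfy

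$$\|h_i\|_2^2\le\|h_i\|_1\le1/m,\qquad h_i(b_i)\ge\tfrac12,\qquad h_j(b_i)\le\tfrac14\quad(j\ne i).$$

Every $h\in\mathcal H$ obeys $\|h\|_\infty\le\sqrt{m_K}\,\|h\|_2$. By Lemma 4, the functions $\phi_i=\sqrt m\,\Psi h_i$ are therefore orthogonal to $M(\mathbf a)$ and satisfy

$$c\le\|\phi_i\|_2\le1,\qquad\|\phi_i-\phi_j\|_2\ge c\quad(i\ne j),\qquad\|\phi_i\|_1\le CK^{-(d+1)/2}.$$

Hence (14) gives

$$\operatorname{dist}(f,M(\mathbf a),L_q)\ge cK^{-r+(d+1)(1/2-1/q)}\max_i|\langle u,\phi_i\rangle|.\tag{21}$$

By (9), the maximum is at least $c\sqrt{t/D}$ with probability at least $4\delta$. This yields the second term of (13).

By Sudakov's inequality, concentration, and (7), the maximum is at least $c\sqrt{(\log K)/D}$ with probability at least $\frac34$ when $C_0$ is large. For $q=\infty$, (21) then gives the lower bound $cK^{-r}\sqrt{K\log K}$, which is the first term of (13). None of the constants depends on $\mathbf a$, and the theorem is proved. ∎
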